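# Finding Favourite Tuples on Arbitrary-Order Streams: The Price Is a Factor $1/\epsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

A user with an unknown linear utility wants a near-best tuple among $n$ tuples in $\mathbb R^d$, and will only compare pairs of real tuples. On a random-order stream, Zhang, Tatti and Gionis achieve error $\epsilon$ in one pass with $\tilde O(d)$ stored tuples and $\tilde O(d)$ comparisons. They leave arbitrary order as a major open problem. We show that, up to logarithms, arbitrary order costs exactly a factor $1/\epsilon$, which can be paid in either resource. One algorithm stores $\tilde O(d)$ tuples and makes $\tilde O(d/\epsilon)$ comparisons. Another stores $\tilde O(d/\epsilon)$ tuples and makes $\tilde O(d)$ comparisons, with no dependence on $n$. Conversely, once $d$ exceeds a constant times $\log(1/\epsilon)$, every randomized algorithm with memory $s$ and $Q$ comparisons has $(s+d)(Q+d)=\tilde\Omega(d^2/\epsilon)$. We also match this bound for all $d\le s\le 1/\epsilon$. The second algorithm tolerates any number of ties, with nearly the least error possible.

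## 1 Introduction

Interactive search helps a user who cannot write down a scoring function but can choose between two items. In the standard formulation, tuples are points of $\mathbb R^d$ and the utility of a tuple $x$ is
$$\mathrm{util}(x)=u\cdot x$$
for an unknown vector $u$. The system shows pairs of tuples from the database, and must find one whose utility is within $\epsilon$ of the best.

Zhang, Tatti and Gionis [20] solved this problem in a single pass, with memory and comparisons nearly linear in $d$ and logarithmic in $n$. They sort a few tuples and use linear inference to discard many others. The method needs a random arrival order, so that the past is representative of the future. Many streams are not like this.

**Example 1.** A shop exports its laptops by release date. Newer models tend to be better, and the attributes that improve change over the years. A sorted sample of old models then rules out few new ones. Yet a model cannot be dropped in the hope that a better one will follow, because the improvement may stop.

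For arbitrary order, the available methods are expensive. Solving each memory load separately takes a number of comparisons linear in $n$. Keeping an $\epsilon$-net of the stream takes memory exponential in $d$. We show that neither cost is necessary, and we identify the cost that is. Table 1 summarizes the bounds.

**Table 1.** One-pass algorithms that compare only real tuples. A tilde hides powers of $\log(nd/\epsilon)$.

| Algorithm | Order | Memory | Comparisons |
|---|---|---|---|
| Zhang et al. [20] | random | $\tilde O(d)$ | $\tilde O(d)$ |
| [20] on each memory load | arbitrary | $s$ | $\tilde O(d+nd/s)$ |
| [20] on an $\epsilon$-net | arbitrary | $(1/\epsilon)^{O(d)}$ | $\tilde O(d)$ |
| Theorem 1 | arbitrary | $\tilde O(d)$ | $\tilde O(d/\epsilon)$ |
| Theorem 2 | arbitrary, adaptive | $O(\frac d\epsilon\log\frac d\epsilon)$ | $O(d\log^3\frac d\epsilon)$ |
| Theorem 4, for $d\le s\le 1/\epsilon$ | arbitrary | $\tilde O(s)$ | $\tilde O(d^2/(\epsilon s))$ |

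This paper makes four contributions. (*i*) We remove the random-order assumption while keeping the memory nearly linear in $d$. (*ii*) We remove it while keeping the comparisons nearly linear in $d$, even if the user may declare ties. (*iii*) We give a trade-off for intermediate memory. (*iv*) We prove a lower bound that matches the last three rows of Table 1 up to logarithms.

Section 2 defines the problem and Section 3 reviews earlier work. Sections 4–6 present the algorithms, Section 7 the lower bound, and Section 8 the remaining questions. All proofs are in the appendices.

## 2 Problem definition

As in [20], the vector $u$ and all tuples lie in the Euclidean unit ball. We take $0<\epsilon\le1/2$.

**Problem 1 (Interactive regret minimization).** Given a database $D$ of $n$ tuples and an oracle that compares two tuples by utility, find an *$\epsilon$-good* tuple, that is, an $x\in D$ with $u\cdot x\ge\max_{y\in D}u\cdot y-\epsilon$.

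If the best utility is $c>0$, an $\epsilon$-good tuple has regret ratio at most $\epsilon/c$. This is the guarantee given in [20]. Outside Section 5 we make the following assumption.

**Assumption 1.** All utilities are distinct, and the oracle names the better tuple.

**Definition 1 (One-pass model with arbitrary order).** The tuples arrive in an order fixed in advance by an adversary. The algorithm knows $n$, $d$ and $\epsilon$. It may compare or return only tuples that it holds, and a dropped tuple is lost. Its *memory* is the largest number of tuples held at once.

Computation is not charged. Our lower bound allows the algorithm to remember unlimited further information. Between arrivals, our algorithms keep only the held tuples and some counters and pointers.

Logarithms are binary, and $\|w\|_A=(w^TAw)^{1/2}$. Throughout,
$$L=\lceil\log(2nd/\epsilon)\rceil,\qquad \lambda=\epsilon/4,\qquad \Gamma(\eta)=\lceil 8d\log(2/\eta)\rceil,\qquad \Gamma=\Gamma(\lambda).$$

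**Lower bounds.** Nanongkai et al. [18] proved that $\Omega(d\log(1/\epsilon))$ comparisons can be necessary even offline. That bound involves neither memory nor arrival order.

## 3 Related work

**Interactive regret minimization.** Nanongkai et al. [18] use $O(d\log(d/\epsilon))$ comparisons, but show artificial tuples. Xie et al. [19] require real tuples, and Zhang et al. [20] give worst-case bounds under that requirement. From [20] we take the pruning test, the cascade of filters, and the use of representatives for ties. Cohen-Addad et al. [8] study offline optimization from comparisons by sieving and by cutting planes. Zilberstein et al. [21] combine these two methods for preference elicitation. Our offline subroutine is the sieve of [8, 20], modified to allow ties.

**Learning with bounded memory.** Inference from a sorted sample is due to Kane et al. [12, 13], who also ask about streaming versions [13]. Hopkins et al. [11] give bounded-memory active learners for independent samples. Assadi and Wang [2] count memory as we do, for items without geometry.

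**Tools.** We use dyadic windows [3], the determinant potential from linear bandits [1], and cuts near the centre of gravity [4]. Lemma 8 adapts the Lewis-weight argument of Cohen and Peng [7], together with the idea of down-weighting a few rows from [6]. The lower bound uses the binary-tree factorization of prefix sums [10]. Proposition 3 adapts a construction for misspecified linear models [9, 15].

## 4 Finding a tuple: small memory

A *filter* holds a list $S=(s_1,s_2,\dots)$ of tuples, sorted from best to worst. Let
$$W(S)=\{w:\ \|w\|\le1,\ w\cdot s_1\ge w\cdot s_2\ge\cdots\}.$$
The filter *prunes* $x$ if $S$ is nonempty and
$$w\cdot x\le w\cdot s_1+\epsilon\quad\text{for all }w\in W(S).\tag{1}$$
Pruning is safe because $u\in W(S)$. By conic duality, (1) is the quadratic-programming test of [20]. What is new is the choice of $S$.

Consider $N\gg d/\epsilon$ tuples. The utility differences of adjacent tuples sum to at most 2, so most are far below $\epsilon/d$. Suppose $S$ certified this for $\tilde O(d)$ random adjacent pairs. Most other adjacent differences are combinations of these with coefficients at most 1, so they would be certified to be below $\epsilon$. A new tuple could then be pruned because it is close to an earlier one, even one that has been dropped.

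There are two obstacles. The filter cannot tell which pairs are adjacent, since it has dropped the tuples that might lie between them. Also, a comparison reveals the sign of a difference and not its size. We overcome both by keeping candidate pairs at every scale of rank and of time. Their signs together force the true adjacent pairs to be short.

Algorithm 1 arranges the filters in a cascade. Put $N_0=8000\,\Gamma L/\epsilon$ and $m_i=n(3/4)^i$. Let $I\ge 0$ be the least integer with $m_I\le12N_0$.

**Algorithm 1: The cascade.**

1. Give each arriving tuple to filter $0$.
2. When filter $i<I$ receives $x$, it first passes $x$ on, unless it prunes $x$. Then, whether or not it pruned $x$, it *samples* $x$ with probability $r_i=12N_0/m_i$ by calling add$(x)$.
3. Keep the best of the tuples that pass all $I$ filters, using one comparison for each.
4. Return the best among this tuple and the top tuples of the filters.

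Number the tuples sampled by one filter $1,2,\dots$. A *window* is a set of tuples with numbers in $(jm,(j+1)m]$, where $j\ge0$ is an integer and the size $m\le n$ is a power of two. A window is *complete* when all its tuples have arrived. It is *maximal* if it is complete and lies in no larger complete window. At any time, at most $L$ maximal windows partition the sampled tuples.

Let $\Lambda=C_0L^7$ for a large constant $C_0$, and let $\kappa$ be the least power of two above $2000\,d\Lambda L^3$. A window $B$ of size $m$ has *levels* $0\le\ell\le\ell_B$ with rates $q_{B,\ell}$, where
$$\ell_B=\max\{0,\log(m/\kappa)\},\qquad q_{B,\ell}=\min\{1,\kappa2^\ell/m\}.$$
Below, a *side* is "better" or "worse", and "nearest" refers to the utility order. All coins are independent.

**Algorithm 2: The function add$(x)$.**

1. Insert $x$ into $S$ by binary search. Draw a *height* $h(x)\ge0$ with $\Pr[h(x)\ge\ell]=2^{-\ell}$.
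2. For each window $B\ni x$, level $\ell\le\min\{h(x),\ell_B\}$ and side, make $x$ an *anchor* with probability $q_{B,\ell}$.
3. Update partners. The *partner* of an anchor is the nearest tuple on its side among the later tuples of $B$ with height at least $\ell$. The anchors and partners of $B$ form its *sketch*.
4. Update followers. Each tuple in the sketch of a maximal window $B$ has, on each side, a *follower*: the nearest tuple sampled after $B$, if there is one.
5. Erase the records of complete windows that are not maximal. Keep in $S$ only the top tuple and the remaining anchors, partners and followers.

Only Step 1 queries the oracle, because the other steps read the order from $S$.

**Theorem 1.** *Under Assumption 1, for every arrival order, Algorithms 1 and 2 always return an $\epsilon$-good tuple. They make $O(dL^4/\epsilon)$ comparisons in expectation. With probability at least $1-1/n$, their memory is $O(dL^{13})$.*

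The proof is in Appendix A. We have not optimized the powers of $L$.

## 5 Finding a tuple: few comparisons, with or without ties

We now pay the factor $1/\epsilon$ in memory. This section allows the ties introduced in [20].

**Assumption 2.** For an unknown $\tau\ge0$, the oracle answers "tie" if $|u\cdot(x-y)|\le\tau$, and otherwise names the better tuple.

The algorithm maintains a convex body $K$ containing $u$. Let $\mu_K$ be its centroid, and let $\sigma_K(v)$ be the standard deviation of $w\cdot v$ for $w$ uniform in $K$. Among many tuples, two have almost the same score under $\mu_K$. Either all of $K$ agrees that they are close, and one can be dropped, or comparing them makes progress whatever the answer. Put $\eta=\epsilon/(C_1d\log(d/\epsilon))$ for a large constant $C_1$.

**Algorithm 3: Merge or compare.** Start with $K$ the ball of radius 2 about the origin, $A=\eta^2I_d$ and $Y=\emptyset$. For each arriving tuple:

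1. Add it to $Y$ with *rank* 0.
2. While $Y$ contains two tuples whose difference $v$ has $|\mu_K\cdot v|\le\eta$:
   - If $\sigma_K(v)\le20\eta$ or $v^TA^{-1}v<1$, *merge* them by dropping one of smaller rank. If the ranks are equal, drop either and increase the other's rank by one.
   - Otherwise compare them. On a tie, add $vv^T$ to $A$. On a strict answer, orient $v$ as winner minus loser and intersect $K$ with $\{w:w\cdot v\ge-\eta\}$.
3. If the new tuple is still in $Y$, *promote* it to rank 1.

At the end of the stream, return Select$(Y)$.

**Algorithm 4: Select$(Y)$.** Repeat the following until $Y$ is empty.

1. Put each tuple of $Y$ into $Z$ independently with probability $\min\{1,2\Gamma/|Y|\}$. If $Z$ is empty, start the next round.
2. Insert the tuples of $Z$ into a sorted list of *representatives* by binary search, skipping each tuple that meets a tie. Record the top representative $z^*$.
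3. For each $z\in Z$, find by binary search the best representative $\mathrm{rep}(z)$ that does not strictly beat $z$.
4. Call $(w,\zeta)$ *consistent* if $\|w\|\le1$, $w$ weakly respects the order of the representatives, and $|w\cdot(z-\mathrm{rep}(z))|\le\zeta$ on $Z$. Remove from $Y$ every $y$ that satisfies $w\cdot y\le w\cdot z^*+\lambda+3\sqrt\Gamma\,\zeta$ for all consistent $(w,\zeta)$.

Finally scan the recorded tuples, replacing the current one only when it is strictly beaten, and return the result.

**Theorem 2.** *Under Assumption 2, Algorithms 3 and 4 have memory $O(\frac d\epsilon\log\frac d\epsilon)$ and make $O(d\log^3\frac d\epsilon)$ comparisons in expectation. The utility of the output is always within*
$$\epsilon+O\big(\tau\sqrt d\,\log^{3/2}(d/\epsilon)\big)$$
*of the best. This holds even if each tuple is chosen after seeing the state of the algorithm.*

Assumption 1 is covered by $\tau=0$. The algorithm for ties in [20] loses only $2\tau$, but its comparison bound grows with the largest set of mutually tied tuples, which can have size $n$. With $\mathrm{poly}(d)$ comparisons, a loss of order $\tau\sqrt{d/\log d}$ is unavoidable.

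**Proposition 3.** *Let $0<\tau\le\Delta\le1/4$ and $M=\lfloor\exp(d\tau^2/(256\Delta^2))\rfloor$. Under Assumption 2, finding a $\Delta$-good tuple with probability $1/2$ requires at least $M/4-1/2$ comparisons in the worst case, even offline.*

Both proofs are in Appendix B.

## 6 Finding a tuple: intermediate memory

Algorithm 2 spends a binary search on every sampled tuple. With more memory, a filter can collect a batch of $s$ sampled tuples and sort it approximately with $\tilde O(d)$ comparisons. The $\tilde O(d)$ tuples of the list then search the batch for their partners and followers.

**Theorem 4.** *Under Assumption 1, for every $d\le s\le n$ there is a one-pass algorithm that, for every arrival order, always returns an $\epsilon$-good tuple. It makes $\tilde O(d^2/(\epsilon s)+d^2)$ comparisons in expectation. With probability at least $1-1/n$, its memory is $\tilde O(s)$.*

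The first term dominates when $s\le1/\epsilon$. The algorithm and proof are in Appendix C. Its approximate sorting step takes time exponential in $d$.

## 7 A matching lower bound

**Theorem 5.** *There is a constant $C$ with the following property. Let $\epsilon\le1/(C\log 2d)$, $d\ge C\log(1/\epsilon)$ and $n\ge d/\epsilon$. Suppose that on every input satisfying Assumption 1, with probability at least $1/2$, a randomized one-pass algorithm returns an $\epsilon$-good tuple using memory at most $s$ and at most $Q$ comparisons. Then*
$$(s+d)(Q+d)=\Omega\!\left(\frac{d^2}{\epsilon\log^2(1/\epsilon)}\right).$$

Thus memory $\tilde O(d)$ forces $\tilde\Omega(d/\epsilon)$ comparisons, and $\tilde O(d)$ comparisons force memory $\tilde\Omega(d/\epsilon)$. In particular, no algorithm has the guarantees of [20] for arbitrary order.

The hard stream has $\tilde\Theta(d/\epsilon)$ tuples and appears to improve steadily. It is cut into blocks too large for the memory, each containing $\tilde\Theta(d)$ interleaved groups. The improvement stops in one block, where one group hides the only good tuple. Nothing reveals this in time unless the algorithm queries that group in that block. So it must test a constant fraction of all groups in all blocks. Appendix D realizes this with linear utilities in the unit ball.

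## 8 Conclusion

Dropping the random-order assumption costs a factor $\tilde\Theta(1/\epsilon)$ in the product of memory and comparisons. Several questions remain. For $\max\{d,1/\epsilon\}<s<d/\epsilon$, our bounds on the number of comparisons can differ by a factor of up to $\tilde O(\min\{d,1/\epsilon\})$. We have not determined the trade-off when $d$ is much smaller than $\log(1/\epsilon)$. Finally, the results are theoretical, and the logarithmic factors in Theorem 1 would have to shrink before it guides an implementation.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

[2] S. Assadi, C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. STOC 2020.

[3] J. Bentley, J. Saxe. Decomposable searching problems I. J. Algorithms, 1980.

[4] D. Bertsimas, S. Vempala. Solving convex programs by random walks. J. ACM, 2004.

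[5] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[6] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.

[7] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.

[8] V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142.

[9] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR 2020.

[10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[11] M. Hopkins, D. Kane, S. Lovett, M. Moshkovitz. Bounded memory active learning through enriched queries. COLT 2021.

[12] D. Kane, S. Lovett, S. Moran. Generalized comparison trees for point-location problems. ICALP 2018.

[13] D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS 2017.

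[14] R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. Discrete Comput. Geom., 1995.

[15] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML 2020.

[16] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.

[18] D. Nanongkai, A. Lall, A. Das Sarma, K. Makino. Interactive regret minimization. SIGMOD 2012.

[19] M. Xie, R. C.-W. Wong, A. Lall. Strongly truthful interactive regret minimization. SIGMOD 2019.

[20] G. Zhang, N. Tatti, A. Gionis. Finding favourite tuples on data streams with provably few comparisons. KDD 2023. arXiv:2307.02946.

[21] I. Zilberstein, I. Anagnostides, Z. Sollie, A. Kilic, T. Sandholm. Preference elicitation for policy optimization and application to aligning heart transplantation with human values. arXiv:2608.28620.

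## A Proofs for Section 4

We begin with the standard determinant argument.

**Lemma 6.** *Let $0<\eta\le1$, let $v_1,\dots,v_m$ have norm at most 2, and put $A_j=\eta^2I_d+\sum_{i<j}v_iv_i^T$. If $v_j^TA_j^{-1}v_j\ge1$ for all $j$, then $m<\Gamma(\eta)$.*

*Proof.* Each vector at least doubles the determinant. Bounding the determinant by the trace gives $2^y\le1+4y/\eta^2$ for $y=m/d$. If $y\ge8\log(2/\eta)$, then $2^y\ge(4/\eta^2)2^{3y/4}>5y/\eta^2$, a contradiction. ∎

The next lemma is a version of the sieving lemmas of [8, 20]. Let $Y$ be a finite set of tuples, listed by non-increasing utility. A *model* of $Z\subseteq Y$ is a triple $(w,\zeta,g)$ such that $\|w\|\le1$, the function $g:Z\to\mathbb R$ is non-increasing along the list, and $|w\cdot z-g(z)|\le\zeta$ on $Z$. A tuple $y\in Y$ is *exposed* by $Z$ if $Z$ is empty or some model has
$$w\cdot y>\max g+\lambda+3\sqrt\Gamma\,\zeta.$$
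Members of $Z$ are never exposed by $Z$. This appendix needs only $\zeta=0$.

**Lemma 7.** *If $Z$ contains each tuple of $Y$ independently with probability $q$, the expected number of exposed tuples is at most $\Gamma/q$.*

*Proof.* Call $y$ *open* if it is exposed by the members of $Z$ that precede it in the list. Restricting a model shows that exposed tuples are open. Being open is independent of $y$'s own coin. It therefore suffices to show that $Z$ always has at most $\Gamma$ open members.

Suppose $y_1,\dots,y_{\Gamma+1}$ are open members, in list order. Put $v_j=y_{j+1}-y_j$, and define $A_j$ as in Lemma 6 with $\eta=\lambda$. A model witnessing that $y_{j+1}$ is open satisfies
$$\|w\|_{A_j}\le\lambda+g(y_1)-g(y_j)+2\sqrt\Gamma\,\zeta<w\cdot v_j.$$
The first inequality holds because the differences of $g$ have one sign and telescope, and each $w\cdot v_i$ is within $2\zeta$ of the corresponding difference. By Cauchy–Schwarz, $v_j^TA_j^{-1}v_j>1$ for all $j\le\Gamma$. This contradicts Lemma 6. ∎

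Next we show that uniform sampling preserves sums of absolute values and of negative parts, once a few vectors are down-weighted. Write $z_-=\max\{-z,0\}$.

**Lemma 8.** *Let at most $n$ nonzero vectors $a\in\mathbb R^d$ be partitioned into families, and let $0<q\le1$. There are weights $\theta_a\in(0,1]$, constant on each family and equal to 1 on all but $d\Lambda/q$ families, with the following property. For independent Bernoulli$(q)$ variables $\xi_a$, with probability at least $1-1/(100L^2)$,*
$$\Big|\sum_a\Big(\frac{\xi_a}q-1\Big)\theta_a\,\phi(w\cdot a)\Big|\le\frac1{10L}\Big(1+\sum_a\theta_a|w\cdot a|\Big)\tag{2}$$
*for all $\|w\|\le1$ and for both $\phi(z)=|z|$ and $\phi(z)=z_-$.*

*Proof.* Put $\rho=q/\Lambda$. Let $\psi(z)=z$ for $z\le\rho$, and $\psi(z)=\rho+\rho\ln(z/\rho)$ otherwise. Over invertible matrices $T$, minimize
$$\sum_{\text{families }f}\psi\Big(\sum_{a\in f}\|Ta\|\Big)+\sum_{i=1}^d\frac{\|Te_i\|}{\sqrt d}-\ln|\det T|.$$
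By Hadamard's inequality this tends to infinity as $\|T\|\to\infty$. It also does so as $\det T\to0$. Hence a minimizer $T$ exists.

On a family $f$, set $\theta_a=\psi'(\sum_{a'\in f}\|Ta'\|)$ and $b_a=\theta_aTa$. Let $\mathcal B$ consist of the vectors $b_a$ and the $d$ vectors $Te_i/\sqrt d$. Differentiating along $(I_d+tH)T$, for every matrix $H$, gives
$$\sum_{b\in\mathcal B}\frac{bb^T}{\|b\|}=I_d,\qquad\text{and hence}\qquad\sum_{b\in\mathcal B}\|b\|=d.\tag{3}$$
Every family has $\sum_{a\in f}\|b_a\|\le\rho$, with equality if its weight is below 1. So at most $d/\rho$ families have weight below 1.

Let $F(z)=\sum_{b\in\mathcal B}|z\cdot b|$ and $\hat b=b/\|b\|$. By (3), $|z\cdot y|\le F(z)\max_b|\hat b\cdot y|$ for all $y$. Both functions $\phi$ are 1-Lipschitz and vanish at 0. Symmetrization and the contraction inequality [16, Lemma 6.3 and Theorem 4.12] each cost a factor 2. With independent random signs $\chi_a$, they give
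$$\mathbb E\sup_{F(z)\le1}\Big|\sum_a\Big(\frac{\xi_a}q-1\Big)\phi(z\cdot b_a)\Big|\le4\,\mathbb E\max_{b\in\mathcal B}\Big|\sum_a\frac{\chi_a\xi_a}q\,\hat b\cdot b_a\Big|.$$
For fixed $b$, the summands on the right are independent, centred and bounded by $\rho/q=1/\Lambda$. By (3), their total variance is
$$\frac1q\sum_a(\hat b\cdot b_a)^2\le\frac\rho q\sum_a\frac{(\hat b\cdot b_a)^2}{\|b_a\|}\le\frac1\Lambda.$$
Since $|\mathcal B|\le2^L$, Bernstein's maximal inequality [5, Chapter 2] bounds the expectation by $O(\sqrt{L/\Lambda}+L/\Lambda)=O(C_0^{-1/2}L^{-3})$. For large $C_0$, Markov's inequality shows that both suprema are at most $1/(10L)$ with the stated probability.

Finally take $z=T^{-T}w$. Then $\phi(z\cdot b_a)=\theta_a\phi(w\cdot a)$ and $F(z)\le1+\sum_a\theta_a|w\cdot a|$. Positive homogeneity gives (2). ∎

Now fix the sequence of $N\le n$ tuples sampled by one filter. In a complete window $B$, a *level-$\ell$ gap* is a pair that is adjacent in utility among the tuples of $B$ with height at least $\ell$. We identify it with the vector "better minus worse".

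A gap is *caught* if its earlier endpoint is an anchor for $B$, that level, and the side of the other endpoint. Both endpoints are then in the sketch of $B$. Given the heights, gaps are caught independently, each with probability $q_{B,\ell}$.

Call the heights *regular* if, for every complete window and every $\ell\le L$, any $5L2^\ell$ tuples consecutive in the window's utility order include one of height at least $\ell$. This fails with probability at most $nL(L+1)e^{-5L}\le1/100$.

**Lemma 9.** *Fix regular heights and a complete window $B$ of size $m$. Without looking at the anchors, we can declare at most $m/(100L)$ level-0 gaps bad, and the others good, so that the following holds with probability at least $1-1/(100L)$. For every sorted list $S$ containing the sketch of $B$, and every $w\in W(S)$,*
$$\sum_{a\text{ good}}|w\cdot a|\le4,\qquad\frac1{q_{B,0}}\sum_{a\text{ good and caught}}|w\cdot a|\le4.\tag{4}$$

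*Proof.* Declare all gaps of level $\ell_B$ good. They are all caught, so their values $w\cdot a$ are nonnegative and telescope to at most 2. This proves the lemma if $\ell_B=0$.

Otherwise descend through the levels. Each good gap of level $\ell+1$ is the sum of the level-$\ell$ gaps inside it, which form its family. Apply Lemma 8 to these families with $q=q_{B,\ell}$. A level-$\ell$ gap is good if it lies in a family of weight 1.

By regularity, a family of level-$\ell$ gaps spans at most $10L2^\ell$ level-0 gaps. Also, at most $10Lm/\kappa$ level-0 gaps lie outside all gaps of level $\ell_B$. So the number of bad level-0 gaps is at most
$$\frac{10Lm}\kappa+\sum_{\ell<\ell_B}\frac{d\Lambda m}{\kappa2^\ell}\cdot10L2^\ell\le\frac{20d\Lambda L^2m}\kappa\le\frac m{100L}.$$

With probability at least $1-1/(100L)$, inequality (2) holds at every level. Assume so, and fix $w\in W(S)$. Let $V_\ell=\sum\theta_a|w\cdot a|$ over the level-$\ell$ families, and put $V_{\ell_B}=2$. Caught gaps have $(w\cdot a)_-=0$, so (2) gives
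$$\sum\theta_a(w\cdot a)_-\le\frac{1+V_\ell}{10L}.$$
The weights are at most 1 and constant on families, and each family sums to a good gap of level $\ell+1$. Therefore $\sum\theta_a\,w\cdot a\le V_{\ell+1}$. Using $|z|=z+2z_-$, we obtain
$$V_\ell\le V_{\ell+1}+\frac{1+V_\ell}{5L}.$$
Hence $1+V_0\le3(1-\frac1{5L})^{-L}\le15/4$, which gives the first bound in (4). The second follows from (2) at level 0 with $\phi(z)=|z|$. ∎

The next lemma turns a bound on the sum of past differences into a bound on the next difference. Its parameter $b$ equals 1 until Appendix C.

**Lemma 10.** *Let vectors $v_1,v_2,\dots$ of norm at most 2 be split into consecutive groups of size at most $b$. Write $i\prec t$ if $i$ lies in an earlier group than $t$. For each $t$ and $i\prec t$, let $\omega_{ti}=\xi_{ti}/q_{ti}$, where $\xi_{ti}$ is Bernoulli with mean $q_{ti}\ge p>0$. Assume that these variables are independent for each fixed $t$. Then, in expectation, all but at most $2\Gamma(1/p+b)$ indices $t$ satisfy*
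$$|w\cdot v_t|\le\lambda+2p\sum_{i\prec t}\omega_{ti}|w\cdot v_i|\quad\text{for all }\|w\|\le1.\tag{5}$$

*Proof.* Let $R$ contain each index independently with probability $p$. Call $t$ *new* if $v_t^TA^{-1}v_t\ge1$ for $A=\lambda^2I_d+\sum_{i\in R,\,i\prec t}v_iv_i^T$. If $t$ is not new, then for all $\|w\|\le1$,
$$|w\cdot v_t|\le\|w\|_A\le\lambda+\sum_{i\in R,\,i\prec t}|w\cdot v_i|.\tag{6}$$

Choose one new member of $R$ from each group that has one. These vectors satisfy the hypothesis of Lemma 6, so there are fewer than $\Gamma$ such groups. Given the earlier coins, a group with $j$ new indices has one in $R$ with probability
$$1-(1-p)^j\ge\frac{pj}{1+pj}\ge\frac j{1/p+b}.$$
Thus $\sum_t\Pr[t\text{ is new}]\le\Gamma(1/p+b)$.

Fix $t$. Generate the part of $R$ before $t$ by keeping each $i$ with $\xi_{ti}=1$ with probability $p/q_{ti}$. By Markov's inequality, $\Pr[t\text{ is new}\mid\xi]\le1/2$ except with probability $2\Pr[t\text{ is new}]$. When this holds, conditional expectations in (6) give
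$$\tfrac12\big(|w\cdot v_t|-\lambda\big)\le p\sum_{i\prec t}\omega_{ti}|w\cdot v_i|$$
for every $\|w\|\le1$, which is (5). Summing over $t$ finishes the proof. ∎

**Lemma 11.** *For every fixed sequence of $N$ sampled tuples, the expected number that the filter does not prune on arrival is at most $2N/3+N_0$.*

*Proof.* Assume $N\ge N_0$. Consider the $N-1$ pairs adjacent in the utility order of the whole sequence. In at least half of them, the later tuple lies on one and the same side of the earlier tuple. Fix that side, and call these pairs *edges*. Write an edge as $(y,x)$ with $y$ earlier. Distinct edges have distinct $y$ and distinct $x$.

Condition on regular heights. Call $(y,x)$ *bad* if, in some complete window containing $y$, the level-0 gap of $y$ on the fixed side exists and is bad. There are at most $L$ window sizes, so Lemma 9 leaves at most $N/100$ bad edges. List the other edges as $(y_t,x_t)$, in order of arrival of $x_t$, and put $v_t=x_t-y_t$.

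Consider the moment just before $x_t$ arrives. For $i<t$, let $B$ be the maximal window containing $y_i$. We define $\omega_{ti}$ in three cases.

- If $x_i\in B$, the edge is a good gap of $B$. Put $\omega_{ti}=1$.
- If $y_i$ is the extreme tuple of $B$ on the fixed side, put $\omega_{ti}=1$. Each window has at most one such edge.
- Otherwise $x_i$ arrived after $B$, and its utility lies inside the good gap $a$ of $y_i$ in $B$. Put $\omega_{ti}=1/q_{B,0}$ if $a$ is caught, and $\omega_{ti}=0$ if not.

In the third case, if $a$ is caught, then $x_i$ is a follower of $y_i$. So $S$ contains $x_i$ and both ends of $a$, and $|w\cdot v_i|\le w\cdot a$ on $W(S)$. Distinct edges use distinct gaps. Hence the weights are independent, and if all maximal windows satisfy (4), then
$$\sum_{i<t}\omega_{ti}|w\cdot v_i|\le L(4+2+4)=10L\quad\text{for all }w\in W(S).\tag{7}$$

Put $p=200\Gamma/N$. This is at most every $q_{B,0}$, since $\kappa\ge200\Gamma$ and complete windows have size at most $N$. Consider three conditions on $t$.

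1. All maximal windows satisfy (4). This fails with probability at most $1/100$.
2. Inequality (5) holds. By Lemma 10, this fails for at most $N/50$ indices in expectation.
3. In its maximal window, $y_t$ is not exposed by the level-0 anchors of the side "better". A window of size $m$ has at most $\Gamma m/\kappa$ exposed tuples in expectation, by Lemma 7 if $m>\kappa$ and because all tuples are anchors otherwise. Summing over all complete windows, this condition fails for at most $LN\Gamma/\kappa\le N/100$ indices in expectation.

Suppose all three hold. By Condition 3, (5) and (7), every $w\in W(S)$ satisfies
$$w\cdot x_t\le w\cdot y_t+|w\cdot v_t|\le(w\cdot s_1+\lambda)+(\lambda+20pL)\le w\cdot s_1+\epsilon,$$
where the last step uses $N\ge N_0$. So $x_t$ is pruned.

Irregular heights, bad edges and the three conditions together lose at most $0.06N$ edges in expectation. The expected number of pruned tuples is therefore at least $(N-1)/2-0.06N\ge N/3$. ∎

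*Proof of Theorem 1.* The top tuple of a filter only improves. So every pruned tuple has utility at most $\epsilon$ above the output, and every other tuple is no better than the output.

Let $n_i$ be the number of tuples that pass the first $i$ filters. The input of filter $i$ is independent of that filter's coins. Whether a tuple is pruned is decided before its own sampling coin is tossed. Thus the expected number of tuples that are both sampled and passed on is $r_i\,\mathbb En_{i+1}$. Conditioning on the sampled sequence and applying Lemma 11 gives
$$\mathbb En_{i+1}\le\tfrac23\,\mathbb En_i+N_0/r_i=\tfrac23\,\mathbb En_i+m_i/12.$$
By induction, $\mathbb En_i\le m_i$. Each of the $I=O(L)$ filters therefore samples at most $12N_0$ tuples in expectation, at $O(L)$ comparisons each. In expectation at most $12N_0$ tuples leave the cascade. The total is $O(N_0L^2)=O(dL^4/\epsilon)$.

For a given filter, window, level and side, the number of anchors is a sum of independent indicators with mean at most $\kappa$. It exceeds $2\kappa$ with probability at most $e^{-\kappa/3}$. There are $O(nL^2)$ such choices, so with probability at least $1-1/n$ none exceeds $2\kappa$. A filter has records for at most $2L$ windows at a time, each with at most $L$ levels. Each anchor accounts for $O(1)$ tuples. The memory is thus $O(\kappa L^3)=O(dL^{13})$. ∎

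## B Proofs for Section 5

**Lemma 12.** *Select$(Y)$ always returns a tuple within $\lambda+(3\sqrt\Gamma+1)\tau$ of the best in $Y$. It makes $O(\Gamma\log\Gamma\,\log(2|Y|))$ comparisons in expectation.*

*Proof.* A binary search without a tie compares the new tuple strictly with its neighbours. So the representatives are correctly sorted and more than $\tau$ apart. Each $z\in Z$ is within $\tau$ of some representative, and $\mathrm{rep}(z)$ is the best one of utility at most $u\cdot z+\tau$. Hence $|u\cdot(z-\mathrm{rep}(z))|\le\tau$, and $\mathrm{rep}(z)$ is monotone in $u\cdot z$.

The first fact makes $(u,\tau)$ consistent. A removed tuple therefore exceeds a recorded one by at most $\lambda+3\sqrt\Gamma\,\tau$. The final scan loses at most $\tau$ more, because the utility of its current tuple never decreases.

The second fact makes each consistent pair a model of $Z$, with $g(z)=w\cdot\mathrm{rep}(z)$. So only exposed tuples survive a round, and by Lemma 7 each round at least halves $|Y|$ in expectation. There are $O(\log(2|Y|))$ rounds in expectation. Given the past, each costs $O(\Gamma\log\Gamma)$ comparisons in expectation. ∎

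We need two facts about a convex body $K\subset\mathbb R^d$.

- Every $w\in K$ satisfies $|(w-\mu_K)\cdot v|\le(d+1)\sigma_K(v)$ for all $v$ [14, Theorem 4.1].
- A real log-concave variable with mean 0 and variance 1 is negative with probability at least $1/e$, and has density at most 1 [17, Lemmas 5.4 and 5.5]. This applies to the standardized marginals of the uniform distribution on $K$.

*Proof of Theorem 2.*

*Comparisons during the stream.* A strict answer removes all $w$ with $w\cdot v<-\eta$. Since $|\mu_K\cdot v|\le\eta$ and $\sigma_K(v)>20\eta$, this includes all $w$ with $(w-\mu_K)\cdot v<-\sigma_K(v)/10$. These make up at least a fraction $1/e-1/10>1/4$ of $K$. The ball of radius $\eta/2$ about $u$ is never cut, because $u\cdot v>0$ and $\|v\|\le2$. So there are at most $T=3d\log(4/\eta)$ strict answers. By Lemma 6 there are fewer than $\Gamma(\eta)$ ties.

*Memory.* After Step 2, the scores $\mu_K\cdot y$ for $y\in Y$ lie in $[-2,2]$ and are more than $\eta$ apart. Hence $|Y|\le4/\eta+2$ at all times. The pairs defining $K$ and $A$ add $O(d\log(1/\eta))$ tuples. Together with Lemma 12, this gives both resource bounds.

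*Error.* Two merged tuples differ in utility by at most $\eta+20(d+1)\eta$ if the first test passed. If the second passed, they differ by at most $\|u\|_A\le\eta+\tau\sqrt{\Gamma(\eta)}$. It remains to bound the length of a chain of merges.

After a promotion, and until $K$ next changes, each merge drops the newly arrived tuple. So at most $4/\eta+1$ tuples are promoted for each value of $K$, and at most $P=(T+1)(4/\eta+1)$ in total. A tuple of rank $r\ge1$ accounts for at least $2^{r-1}$ promotions. Ranks are therefore at most $1+\log P=O(\log(d/\eta))$.

Link each dropped tuple to the tuple kept in its merge. Ranks strictly increase along these links. So every tuple of the stream is within
$$O(\log(d/\eta))\cdot\big(41d\eta+\tau\sqrt{\Gamma(\eta)}\big)$$
in utility of a member of the final set $Y$. For large $C_1$, the first term is at most $\epsilon/2$. Lemma 12 now gives the stated error.

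No randomness is used before the stream ends, so the argument covers adaptively chosen tuples. ∎

*Proof of Proposition 3.* Put $\beta=\tau/(8\Delta)$. By Hoeffding's inequality and a union bound over random sign vectors, there are $M\le e^{d\beta^2/4}$ unit vectors $p_i$ with $|p_i\cdot p_j|\le\beta$ for $i\ne j$. Take the tuples $4\Delta p_i$, and let $u=p_{i^*}$ for a uniform $i^*$.

Only tuple $i^*$ is $\Delta$-good, and all pairs that avoid it are tied. Fix the algorithm's coins. The run in which $Q$ queries are all answered "tie" compares or returns at most $2Q+1$ tuples. The algorithm fails unless $i^*$ is among them. Hence $(2Q+1)/M\ge1/2$. ∎

## C Proofs for Section 6

Suppose tuples are placed in a binary search tree, possibly in the wrong order. A tuple is *searchable* if a search for it, guided by the oracle, reaches it. Put $\delta=1/(10^4L^3)$.

**Lemma 13.** *Under Assumption 1, up to $n$ held tuples can be placed in a balanced tree with $\tilde O(d)$ comparisons, so that the expected fraction of unsearchable tuples is at most $2\delta$.*

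*Proof.* The strict orders induced by linear functions correspond to the cells of an arrangement of at most $n^2$ hyperplanes. There are $2^{O(dL)}$ of them. Maintain those that agree with the answers received during this procedure.

If some pair has each outcome in at least a third of these orders, compare it. Otherwise each pair has an outcome shared by more than two thirds of the orders. These majority outcomes are transitive, because any three of them hold in a common order. Build a balanced tree on the majority order, and search for $C_2L/\delta$ random tuples, where $C_2$ is a large constant. Stop if all are found. If one is not, some answer contradicted the majority, and we repeat.

Each iteration but the last removes at least a third of the orders, so there are $O(dL)$ iterations. The probability of accepting a tree with unsearchable fraction above $\delta$ is at most $O(dL)e^{-C_2L}\le\delta$. ∎

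*Proof of Theorem 4.* Let $b$ be the power of two in $(s/2,s]$. Run Algorithm 1 with $N_0=8000\,\Gamma L/\epsilon+200\,\Gamma b$ and with the following changes.

Each filter buffers its sampled tuples in batches of $b$, and uses only windows of size at least $b$. It prunes $x$ if (1) holds, or if (1) holds with a buffered tuple in place of $s_1$. It processes a full batch in four steps.

1. Draw the heights. For each $\ell\le L$, apply Lemma 13 to the batch tuples of height at least $\ell$.
2. Draw the anchors. Insert them, and the output of Select on the batch, into $S$.
3. Each level-$\ell$ anchor of a window containing this batch searches the level-$\ell$ tree for the position immediately on its side. Each sketch tuple of an earlier maximal window searches the level-0 tree in the same way, on both sides.
4. Update partners and followers to the nearest tuples met so far in these searches, and insert them into $S$. Clean up as in Step 5 of Algorithm 2, and empty the buffer.

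Tuples leaving the cascade are also collected in batches of $b$ and passed to Select, keeping the best result. Incomplete batches go to Select at the end. We return the best of these results and the filters' top tuples.

By Lemma 12 the error is at most $\epsilon+\lambda$, and we rescale $\epsilon$ by a constant. The memory is $\tilde O(d+b)$ with probability at least $1-1/n$. Each batch costs $\tilde O(d)$ comparisons in expectation. It remains to check Lemma 11 for this filter.

Suppose that $x$ is searchable in a tree, and that no tuple of the tree lies strictly between $y$ and $x$ in utility. Then the search from $y$, on the side of $x$, follows the search for $x$ until it meets $x$. So a caught gap is stored whenever its endpoints are searchable at its level. Likewise, for an edge $(y,x)$ with $y$ in the sketch of an earlier maximal window, $x$ becomes a follower whenever it is searchable at level 0. At level $\ell_B$ all tuples are anchors, so no search is needed.

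The trees are independent of the anchor coins, and we condition on them together with the heights. In Lemma 9, discard each family with an endpoint that is unsearchable at that level before applying Lemma 8. In Lemma 11, also call $(y,x)$ bad if $x$ is unsearchable at level 0.

A window of size $m$ has at most $2\delta m2^{-\ell}$ unsearchable level-$\ell$ tuples in expectation. Under regular heights, each spoils at most two families, and so at most $20L2^\ell$ level-0 gaps. Summing over levels and windows, the expected number of additional bad edges is at most $(40L^3+2)\delta N\le N/100$.

Group the remaining edges by the batch of their later endpoint. The proof of (7) applies to the sum over $i\prec t$, because those edges lie in processed batches. Since $N\ge200\Gamma b$, Lemma 10 still loses at most $N/50$ indices. If $y_t$ lies in a processed batch, $x_t$ is pruned as before. If $y_t$ is still buffered, (5) and (7) give $|w\cdot(x_t-y_t)|\le\epsilon$ on $W(S)$, and the extended test prunes $x_t$. The total loss is at most $0.07N$, so Lemma 11 holds.

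As in the proof of Theorem 1, each filter and the final stage then handle at most $12N_0/b+1=\tilde O(d/(\epsilon s)+d)$ batches in expectation. Multiplying by $\tilde O(d)$ proves the theorem. ∎

## D Proofs for Section 7

*Proof of Theorem 5.*

*Parameters.* Let $H=\lfloor1/(1000\epsilon)\rfloor$. Random sign vectors give unit vectors $p_1,\dots,p_H\in\mathbb R^k$, with $k=O(\log H)$, whose pairwise inner products are at most $1/2$. Put $P_i=(1,p_i)$ and $\bar P_i=(1,-p_i)$.

Let $G$ be the largest power of two with $3G(k+1)+1\le d$, and let $h=1+\log G$. For large $C$, the hypotheses give $G=\Theta(d/\log(1/\epsilon))$ and $h\le H$. Put
$$R=\lceil4s/G\rceil,\qquad J=\lfloor H/R\rfloor.$$
We will show that $Q\ge JG/8$. This implies
$$Q+G\ge\frac{(J+1)G}8\ge\frac{HG}{8R}\ge\frac{HG^2}{8(4s+G)},$$
which proves the theorem because $G\le d$. We may assume $J\ge1$.

*Prefix vectors.* Index $\mathbb R^{2G-1}$ by the dyadic intervals of $[G]$. Let $\beta_a$ be $h^{-1/2}$ times the indicator of the $h$ intervals containing $a$. Split $\{1,\dots,a-1\}$ into at most $\log G$ dyadic intervals. Let $\alpha_a$ equal $2\sqrt h$ on these intervals, $\sqrt h$ on $\{a\}$, and 0 elsewhere. Then $\|\beta_a\|=1$, $\|\alpha_a\|\le2h$, and
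$$\alpha_a\cdot\beta_{a'}=2\cdot\mathbf 1[a>a']+\mathbf 1[a=a'].$$

*Tuples.* A tuple is indexed by a block $j\in[J]$, a round $r\in[R]$ and a group $a\in[G]$. Tuples arrive in lexicographic order. With $t$ the position of $(j,r,a)$ in this order, define
$$z_{j,r,a}=\Big(2\!\!\sum_{(j',r')<(j,r)}\!\!P_{j'},\quad P_j\otimes\alpha_a,\quad\tfrac14P_r\otimes e_a,\quad\frac t{16JRG}\Big).$$
This vector has $3G(k+1)+1$ coordinates and norm at most $2\sqrt2H+2\sqrt2h+1\le7H$.

Choose $(j^*,r^*,a^*)$ uniformly. The stream consists of blocks $1,\dots,j^*$, followed by padding vectors $(0,0,0,-i/n)$, $i=1,2,\dots$, up to length $n$. There is at least one padding vector, since $JRG<n$. Let
$$w=\big(\bar P_{j^*},\quad\bar P_{j^*}\otimes\beta_{a^*},\quad P_{r^*}\otimes e_{a^*},\quad\theta\big).$$
Here $\theta\in(0,1]$ avoids the finitely many values that create equal utilities. We have $\|w\|\le\sqrt7$. The actual tuples are the vectors above divided by $7H$, and $u=w/\|w\|$.

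*Utilities.* Put $\gamma_j=P_j\cdot\bar P_{j^*}$ and $\nu_r=\frac14P_r\cdot P_{r^*}$. Then $\gamma_{j^*}=0$, and $\gamma_j\ge1/2$ for $j\ne j^*$. Also $\nu_{r^*}=1/2$, and $0\le\nu_r\le3/8$ for $r\ne r^*$. We have
$$w\cdot z_{j,r,a}=2\!\!\sum_{(j',r')<(j,r)}\!\!\gamma_{j'}+\frac{\theta t}{16JRG}+\begin{cases}0&a<a^*,\\ \gamma_j+\nu_r&a=a^*,\\ 2\gamma_j&a>a^*.\end{cases}$$

Ignore the term in $\theta$ for a moment. Before block $j^*$ the values are non-decreasing, because $0\le\nu_r\le\gamma_j$. In block $j^*$ they equal a constant that is at least every earlier value, except that group $a^*$ gains $\nu_r$. The term in $\theta$ is strictly increasing and at most $1/16$. Padding has negative utility. We obtain two properties.

1. Among the non-padding tuples outside group $a^*$ of block $j^*$, a later tuple is always better.
2. The tuple $(j^*,r^*,a^*)$ leads all others by at least $1/16$ before scaling. After scaling it leads by at least $1/(300H)>\epsilon$, so it is the only $\epsilon$-good tuple.

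*The algorithm's view.* By averaging, fix the algorithm's coins so that it succeeds within its budgets with probability at least $1/2$ over $(j^*,r^*,a^*)$.

Define the *reference run* by presenting all $J$ blocks and answering each query in favour of the later tuple. Stop this run before it exceeds either budget. Call $(j,a)$ *tested* if the reference run compares a tuple of block $j$ and group $a$ before requesting the first tuple after block $j$. At most $2Q$ pairs are tested. Let $S_j$ be the set held at that request, or the empty set if the run has stopped. These objects do not depend on $(j^*,r^*,a^*)$.

Suppose $(j^*,a^*)$ is not tested. By Property 1, the real run agrees with the reference run until it requests the first tuple after block $j^*$. By Property 2, it can then succeed only if $S_{j^*}$ contains the tuple $(j^*,r^*,a^*)$. (An algorithm that stops early may be assumed to hold its output and read on.) Therefore
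$$\frac12\le\frac{2Q}{JG}+\frac s{RG}\le\frac{2Q}{JG}+\frac14,$$
and $Q\ge JG/8$. ∎
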